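# Identifiability of Multivariate Integrated Distribution Functions: A Critical Dimension, Two-Sample Testing, and Change-Point Detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tests based on the $p$-fold integrated empirical process on $[0,1]^d$ compare the chain probabilities $F^{(p)}$ instead of the distribution functions $F$. We ask when $F^{(p)}$ determines $F$. For densities that are bounded, bounded away from zero and Hölder continuous at the origin, we prove that there is a critical dimension $d_p$. If $d<d_p$, every such law is determined by $F^{(p)}$. If $d\ge d_p$, the uniform law and a generic law of the class lie on curves of distinct laws with the same $F^{(p)}$. We show that $d_1=\infty$, that $d_2=18$, that $4\le d_p<\infty$ for $p\ge2$, and that $d_p\sim\kappa\sqrt p$, where $\kappa$ is given by the zeros of the complementary error function. In this class, the integrated goodness-of-fit and two-sample tests are therefore consistent below $d_p$. From $d_p$ on, their limiting power against fixed alternatives can be arbitrarily close to their level. The integrated change-point statistic, in contrast, detects every change from an absolutely continuous law occurring at a fixed fraction of the sample, for all $d$ and $p$.

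**Keywords:** Multivariate integrated empirical process; identifiability; consistency of tests; half-plane property; critical dimension

**MSC (2020):** 62G10, 62H05, 62G30, 45G10, 30C15

## 1 Introduction

Let $\mathbf X_1,\mathbf X_2,\dots$ be independent random vectors in $I=[0,1]^d$ with distribution function $F$. Inequalities and products of vectors are taken coordinatewise, and we write $|\mathbf x|=\max_l x_l$ and $\mathbf x^{\mathbf z}=\prod_l x_l^{z_l}$. A *continuous* distribution function is one that charges no hyperplane $\{x_l=c\}$. Put $F^{(0)}=F$ and, for $p\ge1$,
$$
F^{(p)}(\mathbf u)=\int_{[\mathbf 0,\mathbf u]}F^{(p-1)}\,dF=\mathbb P\{\mathbf X_{p+1}\le\dots\le\mathbf X_1\le\mathbf u\}.
$$
The same construction applied to the empirical distribution function gives $\mathbb F_n^{(p)}$.

Bouzebda [2] builds goodness-of-fit, two-sample and change-point statistics from $\mathbb F_n^{(p)}$ and studies their null behaviour. Their consistency depends on a prior question:
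$$
\text{does } F^{(p)}=G^{(p)} \text{ imply } F=G\,?
$$
For continuous laws on the line the answer is yes, because $F^{(p)}=F^{p+1}/(p+1)!$. No such formula holds for $d\ge2$, and some assumption is needed: all continuous laws on the antidiagonal of the square have $F^{(p)}\equiv0$. One might expect a positive, smooth density to remove the difficulty. We show that this depends on the dimension.

The starting point is the following representation. Let $\mathbf U_1\ge\dots\ge\mathbf U_p$ be random vectors whose $d$ coordinate sequences are independent, each consisting of the decreasing order statistics of $p$ uniform variables.

**Proposition 1.1.** *If $F$ has a density $f$, then $F^{(p)}$ has the density $(p!)^{-d}(x_1\cdots x_d)^p\,\mathcal N(f)(\mathbf x)$, where*
$$
\mathcal N(f)(\mathbf x)=f(\mathbf x)\,\mathbb E\prod_{k=1}^pf(\mathbf x\mathbf U_k).
$$
*The derivative of $\mathcal N$ at $f\equiv1$ is $Lh(\mathbf x)=h(\mathbf x)+\sum_k\mathbb Eh(\mathbf x\mathbf U_k)$. If all $\operatorname{Re}z_l\ge0$, then $L\mathbf x^{\mathbf z}=Q_{p,d}(\mathbf z)\mathbf x^{\mathbf z}$, where*
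$$
Q_{p,d}=1+m_p+m_pm_{p-1}+\dots+m_p\cdots m_1,\qquad m_j(\mathbf z)=\prod_{l=1}^d\Big(1+\frac{z_l}j\Big)^{-1}.\tag{1.1}
$$

Indeed, the first assertion follows by rescaling $[\mathbf 0,\mathbf x]$ to $I$. Formula (1.1) holds because each coordinate of $\mathbf U_k$ has law $\mathrm{Beta}(p-k+1,k)$.

Integrated empirical tests were introduced in dimension one by Henze and Nikitin [9, 10], and higher orders were studied in [1, 13]. Multivariate versions based on projections and on copulas appear in [11] and [3]. The chain formulation, its influence function and its Hájek projection are given in [2]. To our knowledge, the injectivity of $F\mapsto F^{(p)}$ has not been studied for $d\ge2$. The closest question is whether an Archimedean copula is determined by its Kendall distribution, that is, by the numbers $\int F^p\,dF$, $p\ge1$. Genest, Nešlehová and Ziegel [7] proved this for $d=3$, and Dietrich [5] recently proved it for $d\ge4$. That problem concerns a generator of one variable, and it has no critical dimension.

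Our first objective is to reduce the nonlinear identification problem to the location of the zeros of $Q_{p,d}$. The relevant condition is the half-plane property in the sense of [4]. The reduction combines Wiener's lemma with a construction of unstable-manifold type. The second objective is to locate the zeros, for which we adapt the summation by parts of Kusmin and Landau (see [8]). The third is to deduce which of the integrated tests are consistent.

Section 2 states the identification theorems and Section 3 their statistical consequences. Section 4 lists what remains open. All proofs are in Section 5. The Appendix treats the functionals $\int F^p\,dF$, for which the critical dimension is explicit at every order.

## 2 Identifiability

For $0<\gamma\le1$, let $\mathcal P_\gamma$ be the set of laws on $I$ with a density $f$ that is bounded, is bounded away from zero, and satisfies
$$
|f(\mathbf x)-f(\mathbf 0)|\le C|\mathbf x|^\gamma\tag{2.1}
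$$
for some $C$. We give $\mathcal P_\gamma$ the topology of the norm $|f(\mathbf 0)|+\operatorname{ess\,sup}|f(\mathbf x)-f(\mathbf 0)|/|\mathbf x|^\gamma$, and put $\mathcal P=\bigcup_\gamma\mathcal P_\gamma$.

Alternatives may come from a much larger class. Let $\mathcal R$ be the set of continuous distribution functions on $I$ that have, on some cube $[0,\delta]^d$, a density satisfying (2.1) for some $\gamma>0$. Nothing else is assumed outside that cube. Finally, let $\mathbb H=\{z\in\mathbb C:\operatorname{Re}z>0\}$.

### A dichotomy

**Theorem 2.1.** *Fix $p,d\ge1$.*

1. *Suppose that $Q_{p,d}$ has no zero in $\mathbb H^d$. If $F\in\mathcal P$, $G\in\mathcal R$ and $F^{(p)}=G^{(p)}$, then $F=G$.*
2. *Suppose that $Q_{p,d}$ has a zero in $\mathbb H^d$. Then each $\mathcal P_\gamma$ has an open dense subset, containing the uniform law, with the following property. Every $F$ in it belongs to a family $(F_t)_{|t|<t_0}$ of pairwise distinct laws in $\mathcal P$ such that*
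$$F_0=F,\qquad F_t^{(p)}=F^{(p)}\quad\text{for all }|t|<t_0 .$$
*The densities $f_t$ converge uniformly to $f$ as $t\to0$, and they are continuous on $I$ if $f$ is.*

Part 1 is global: $F$ and $G$ are not assumed to be close.

### The critical dimension

Let $d_p\le\infty$ be the least $d$ for which $Q_{p,d}$ has a zero in $\mathbb H^d$. Define
$$
\chi=\sup\{\operatorname{Re}\zeta+\operatorname{Im}\zeta:\ \operatorname{erfc}\zeta=0\},\qquad\kappa=\frac{\sqrt2\,\pi^{3/2}}{\chi}.
$$

**Theorem 2.2.** *Part 1 of Theorem 2.1 applies when $d<d_p$, and part 2 applies when $d\ge d_p$. Moreover:*

1. *$d_1=\infty$, and $4\le d_p<\infty$ for every $p\ge2$;*
2. *$d_2=18$;*
3. *$d_p/\sqrt p\to\kappa\in(0,\infty)$ as $p\to\infty$.*

**Remark 2.3.** The first zero of $\operatorname{erfc}$ is $-1.3548\ldots+1.9914\ldots i$ [14, §7.13(ii)], so $\chi>0$. We show below that $\chi\le1$. The tabulated zeros indicate that the supremum is attained at the first one, which gives $\kappa\approx12.37$. This numerical value is not used in the proofs.

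**Remark 2.4.** The loss of information is not monotone in $p$. In any fixed dimension $d\ge18$, one integration preserves identifiability in $\mathcal P$, two integrations destroy it, and every sufficiently large number of integrations restores it.

### Order one

For $p=1$, no regularity of the alternative is needed and the null law may be singular.

**Theorem 2.5.** *Let $F$ be continuous and positive on $(0,1]^d$, and assume that $F^{(1)}\ge c_0F^2$ for some $c_0>0$. If $G$ is any continuous distribution function on $I$ with $G^{(1)}=F^{(1)}$, then $G=F$.*

**Remark 2.6.** The hypothesis holds for every density that is bounded and bounded away from zero. It also holds, with $c_0=2^{-d}$, for every positive $\mathrm{MTP}_2$ density. To see this, note that the conditional law $H$ on $[\mathbf 0,\mathbf u]$ is then associated [12], so that $\int H\,dH\ge\int\prod_lH_l\,dH\ge2^{-d}$, where the $H_l$ are its margins. This covers the independence, Gaussian and Clayton null models simulated in [2].

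## 3 Statistical applications

### 3.1 Goodness of fit and the two-sample problem

For a null law $F$, consider the statistics of [2],
$$
\mathbf S_n^{(p)}=\sqrt n\,\|\mathbb F_n^{(p)}-F^{(p)}\|_\infty,\qquad \mathbf T_n^{(p)}=n\int(\mathbb F_n^{(p)}-F^{(p)})^2\,dF,
$$
computed from a sample with law $G$. Consider also
$$
\mathbf S^{(p)}_{m,n}=\sqrt{\tfrac{mn}{m+n}}\,\|\mathbb F_m^{(p)}-\mathbb G_n^{(p)}\|_\infty,
$$
computed from independent samples with laws $F$ and $G$, where $m/(m+n)$ converges in $(0,1)$. Let $W_n$ be any of these three statistics.

**Corollary 3.1.** *Let $F\in\mathcal P$. When $G=F$, the statistic $W_n$ converges in law to a finite variable $W$. Choose $c$ with $\mathbb P(W\ge c)\le\alpha$.*

1. *If $d<d_p$, then $\mathbb P_G(W_n>c)\to1$ for every $G\in\mathcal R$ different from $F$. When $p=1$, this holds for every continuous $G\ne F$.*
2. *If $d\ge d_p$ and $F$ is as in Theorem 2.1(2), then for every $\varepsilon>0$ there is a fixed $G\in\mathcal P$, $G\neq F$, with $\limsup_n\mathbb P_G(W_n>c)\le\alpha+\varepsilon$.*

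For example, the twice-integrated test of uniformity is consistent against all alternatives with a positive Hölder density when $d\le17$. When $d\ge18$, it is inconsistent against some positive continuous densities.

### 3.2 The change-point problem

Let $\mathbb F_k^{(p)-}$ and $\mathbb F_{n-k}^{(p)+}$ be computed from the first $k$ and the last $n-k$ observations. The statistic of [2] is
$$
\sigma_n^{(p)}=\max_{1\le k<n}\frac{k(n-k)}{n^{3/2}}\big\|\mathbb F_k^{(p)-}-\mathbb F_{n-k}^{(p)+}\big\|_\infty .
$$

**Theorem 3.2.** *Let $p,d\ge1$ and $s^*\in(0,1)$. Let $F$ be continuous with $F(\mathbf X)>0$ almost surely for $\mathbf X\sim F$, as holds for every absolutely continuous $F$. Suppose that the observations are independent, the first $\lfloor ns^*\rfloor$ having law $F$ and the others law $G$.*

*If $G=F$, then $\sigma_n^{(p)}/\sqrt n\to0$ in probability. If $G\ne F$, then $\mathbb P(\sigma_n^{(p)}\ge c\sqrt n)\to1$ for some $c>0$.*

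There is no critical dimension here because splitting at the wrong place exposes mixtures of $F$ and $G$. The level sets of $F\mapsto F^{(p)}$ may contain curves, but they contain no segment issuing from such an $F$.

## 4 Conclusion and perspectives

Within $\mathcal P$, the consistency of the integrated goodness-of-fit and two-sample tests is decided by one explicit rational function, and it fails from a finite dimension on at every order $p\ge2$.

Three questions remain open. We have not determined $d_p$ exactly for $p\ge3$, and in particular we do not know whether $18$ is the smallest critical dimension. For $p\ge2$, we do not know whether the condition on $G$ at the origin can be dropped when $d<d_p$. Finally, the laws $F_t$ need not share their margins, so the critical dimension within the class of copulas may be larger.

## 5 Mathematical developments

We write $Q=Q_{p,d}$. The letters $c,C$ denote positive constants whose values may change.

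### 5.1 Two lemmas

Every term of $Q-1$ contains the factor $m_p$, so
$$
|Q(\mathbf z)-1|\le \frac{p^2}{p+\max_l\operatorname{Re}z_l},\qquad \mathbf z\in\overline{\mathbb H}^d.\tag{5.1}
$$
The first lemma is of a type familiar in multidimensional stability theory [15].

**Lemma 5.1.** *(a) If $Q$ has no zero in $\mathbb H^d$, then it has no zero in $\overline{\mathbb H}^d\setminus(i\mathbb R)^d$.*

*(b) If $Q$ has no zero in $(i\mathbb R)^d$, then it has no zero in $\overline{\mathbb H}^d$.*

*Proof.* (a) Fix all variables but $z_l$ in $\overline{\mathbb H}$. For $\eta>0$, the function $z_l\mapsto Q(\mathbf z+\eta\mathbf 1)$ has no zero in $\mathbb H$. Its limit as $\eta\downarrow0$ is not identically zero, by (5.1). Hurwitz's theorem gives the claim.

(b) Assume inductively that $Q\ne0$ when $z_1,\dots,z_{k-1}\in\overline{\mathbb H}$ and the other variables are imaginary. As a function of $z_k$, the product $Q\prod_{j\le p}(1+z_k/j)$ is a polynomial of degree $p$ with leading coefficient $1/p!$ and no imaginary root. Its number of roots in $\mathbb H$ is therefore constant as the other variables move in their connected range. When they all vanish, $Q=(z_k+p+1)/(z_k+1)$, so this number is zero. ∎

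For $\boldsymbol\sigma\in[0,\infty)^d$ and $s\ge0$, let $\mathcal X_{\boldsymbol\sigma,s}$ be the Banach space of functions on $I$ with norm
$$
\|h\|=\operatorname{ess\,sup}\frac{|h(\mathbf x)|}{\mathbf x^{\boldsymbol\sigma}|\mathbf x|^s}.
$$
Write $\mathbf e_l$ for the coordinate vectors.

**Lemma 5.2.** *Assume that $Q(\mathbf z)\ne0$ whenever $\operatorname{Re}\mathbf z\ge\boldsymbol\sigma+s\mathbf e_l$ for some $l$. Let*
$$
\mathcal Ah(\mathbf x)=a_0(\mathbf x)h(\mathbf x)+\sum_{k=1}^p\mathbb E\big[a_k(\mathbf x,\mathbf U)\,h(\mathbf x\mathbf U_k)\big],
$$
*where $\mathbf U=(\mathbf U_1,\dots,\mathbf U_p)$. Suppose that the $a_k$ are bounded, that $\inf a_0>0$, and that $a_0,\dots,a_p$ tend uniformly to the same constant $a>0$ as $\mathbf x\to\mathbf 0$. Then $\mathcal A$ is invertible on $\mathcal X_{\boldsymbol\sigma,s}$.*

*Proof.* *Step 1: the operator $L$.* In the coordinates $-\log x_l$, the operator $L$ is convolution with $\delta_0+K$, where $K\in L^1(\mathbb R_+^d)$ has Laplace transform $Q-1$. For $\boldsymbol\theta\ge\mathbf 0$, consider the convolution algebra $\mathbb C\delta_0+L^1(\mathbb R_+^d,e^{-\boldsymbol\theta\cdot\mathbf t}d\mathbf t)$. By Wiener's lemma [6], an element is invertible if its coefficient of $\delta_0$ is nonzero and its Laplace transform does not vanish on $\{\operatorname{Re}\mathbf z\ge\boldsymbol\theta\}$.

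Hence $\delta_0+K$ has an inverse for each $\boldsymbol\theta=\boldsymbol\sigma+s\mathbf e_l$. These inverses coincide, because they are all inverses in the algebra with $\boldsymbol\theta=\boldsymbol\sigma+s\mathbf 1$. Since $|\mathbf x|^s\le\sum_lx_l^s\le d|\mathbf x|^s$, convolution with the common inverse is bounded on $\mathcal X_{\boldsymbol\sigma,s}$ and inverts $L$.

*Step 2: near the origin.* The values of $Lh$, $L^{-1}h$ and $\mathcal Ah$ at $\mathbf x$ depend only on $h$ on $[\mathbf 0,\mathbf x]$. So these operators act on the restrictions to $[0,\delta]^d$, with norms bounded independently of $\delta$. On this space $\|\mathcal A-aL\|\to0$ as $\delta\to0$. Fix $\delta$ so small that $\mathcal A$ is invertible there.

*Step 3: away from the origin.* The functions vanishing on $[0,\delta]^d$ form a closed $\mathcal A$-invariant subspace. On it, replacing $s$ by any $N$ gives an equivalent norm. Moreover,
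$$
\mathbb E\big[(\mathbf x\mathbf U_k)^{\boldsymbol\sigma}|\mathbf x\mathbf U_k|^N\big]\le\frac{dp}{p+N}\,\mathbf x^{\boldsymbol\sigma}|\mathbf x|^N .
$$
For large $N$ we thus have $\|a_0^{-1}\mathcal A-\mathrm{Id}\|<1$ on this subspace. So $\mathcal A$ is invertible on the subspace and, by Step 2, on the quotient. It is therefore invertible. ∎

### 5.2 Proof of Theorem 2.1

**Part 1.** Equality of $F^{(p)}$ and $G^{(p)}$ means that $F^{(p-1)}dF=G^{(p-1)}dG$ as measures. Near the origin this reads $\mathcal N(f)=\mathcal N(g)$. Letting $\mathbf x\to\mathbf 0$ gives $g(\mathbf 0)=f(\mathbf 0)>0$. Thus $g\ge c$ on some cube $[0,\delta]^d$, and
$$
G^{(p-1)}(\mathbf x)\ge G^{(p-1)}(\delta\mathbf x)\ge c(x_1\cdots x_d)^p\quad\text{on }I.
$$
As $G$ does not charge the faces, it has the bounded density $g=fF^{(p-1)}/G^{(p-1)}$ on all of $I$.

It follows that $h=g-f\in\mathcal X_{\mathbf 0,\gamma}$ for some $\gamma>0$. Telescoping the product gives $0=\mathcal N(g)-\mathcal N(f)=\mathcal Ah$, with
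$$
a_0=\mathbb E\prod_{i}f(\mathbf x\mathbf U_i),\qquad a_k=g(\mathbf x)\prod_{i<k}g(\mathbf x\mathbf U_i)\prod_{i>k}f(\mathbf x\mathbf U_i).
$$
By Lemma 5.1(a), Lemma 5.2 applies with $(\boldsymbol\sigma,s)=(\mathbf 0,\gamma)$. Hence $h=0$.

**Part 2.** *Step 1: an almost extremal zero.* Let $\mathbf z^0\in\mathbb H^d$ be a zero, and put $s=\min(\gamma,\sum_l\operatorname{Re}z_l^0)$. By (5.1), $\sum_l\operatorname{Re}z_l$ is bounded on the set of zeros with $\operatorname{Re}\mathbf z\ge\operatorname{Re}\mathbf z^0$. Choose a zero $\mathbf z$ in this set for which the sum exceeds its supremum minus $s$, and put $\boldsymbol\sigma=\operatorname{Re}\mathbf z$.

The pair $(\boldsymbol\sigma,s)$ satisfies the hypothesis of Lemma 5.2. So for every $f\in\mathcal P_\gamma$, the derivative $\mathcal A_f=D\mathcal N(f)$ is invertible on $\mathcal X=\mathcal X_{\boldsymbol\sigma,s}$. Note also that $\operatorname{Im}\mathbf z\ne\mathbf 0$, since $Q>0$ on $[0,\infty)^d$.

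*Step 2: a surface of solutions.* Because $L\mathbf x^{\mathbf z}=0$, condition (2.1) gives
$$
\mathcal A_f\mathbf x^{\mathbf z}=(\mathcal A_f-f(\mathbf 0)^pL)\mathbf x^{\mathbf z}\in\mathcal X .
$$
We also have $\mathbf x^{2\boldsymbol\sigma}\le\mathbf x^{\boldsymbol\sigma}|\mathbf x|^s$, which controls the terms of degree at least two. Therefore
$$
(b,w)\longmapsto\mathcal N\big(f+\operatorname{Re}(b\,\mathbf x^{\mathbf z})+w\big)-\mathcal N(f)
$$
is a continuous real polynomial map from $\mathbb C\times\mathcal X_{\mathbb R}$ to $\mathcal X_{\mathbb R}$, where $\mathcal X_{\mathbb R}$ is the real-valued part of $\mathcal X$. Its derivative in $w$ at the origin is $\mathcal A_f$.

The implicit function theorem gives a real-analytic map $b\mapsto w(b)$ with $w(0)=0$ such that
$$
g_b=f+\operatorname{Re}(b\,\mathbf x^{\mathbf z})+w(b)\quad\text{satisfies}\quad\mathcal N(g_b)=\mathcal N(f)
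$$
for small $b$. We have $|g_b-f|\le C|b|\,\mathbf x^{\boldsymbol\sigma}$. So $g_b$ is bounded, is bounded away from zero, and satisfies (2.1) with exponent $s$. The $g_b$ are pairwise distinct: since $\operatorname{Im}\mathbf z\neq\mathbf 0$, the function $\operatorname{Re}(b\,\mathbf x^{\mathbf z})$ belongs to $\mathcal X$ only for $b=0$.

*Step 3: total mass.* The differential of $b\mapsto\int g_b$ at $0$ is $b\mapsto\operatorname{Re}(b\Lambda(f))$, where
$$
\Lambda(f)=\int_I\Big(\mathbf x^{\mathbf z}-\mathcal A_f^{-1}\big[\mathcal A_f\mathbf x^{\mathbf z}\big]\Big)d\mathbf x
$$
and $\mathcal A_f^{-1}$ is the inverse on $\mathcal X$. If $\Lambda(f)\neq0$, the set $\{b:\int g_b=1\}$ is, near $0$, a smooth curve through $0$. This curve yields the family $(F_t)$.

The function $\Lambda$ is continuous on the convex set $\mathcal P_\gamma$ and real-analytic along its segments. For the uniform density it equals $\prod_l(1+z_l)^{-1}\neq0$. It therefore has finitely many zeros on each segment issuing from the uniform density. Hence $\{\Lambda\ne0\}$ is open and dense.

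Finally, suppose that $f$ is continuous. Then $f_t=fF^{(p-1)}/F_t^{(p-1)}$ is continuous on $(0,1]^d$. The bound $|f_t-f|\le C\mathbf x^{\boldsymbol\sigma}$ extends it continuously to $I$. ∎

### 5.3 Proof of Theorem 2.2: parts 1 and 2

Since $Q_{p,d+1}(\mathbf z,0)=Q_{p,d}(\mathbf z)$, Lemma 5.1(a) shows that $Q_{p,d}$ has a zero in $\mathbb H^d$ for every $d\ge d_p$. This is the first assertion of the theorem. Also $d_1=\infty$, because $|m_1|<1$ on $\mathbb H^d$.

**Finiteness of $d_p$ for $p\ge2$.** As $d\to\infty$, locally uniformly in $\zeta\in\mathbb H$,
$$
Q_{p,d}\Big(\frac\zeta d,\dots,\frac\zeta d\Big)\longrightarrow\sum_{k=0}^p\exp\Big(-\zeta\sum_{k<j\le p}\frac1j\Big)=R(e^{-\zeta/p!}).
$$
Here $R$ is a monic real polynomial with $R(0)=1$. If it had no root in the open unit disc, all its roots would lie on the unit circle, and $R$ would be palindromic. But its two lowest exponents differ by $p!/p$, while its two highest differ by $p!$. So the limit has a zero in $\mathbb H$, and Hurwitz's theorem gives $d_p<\infty$.

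**Notation for lower bounds.** By Lemma 5.1(b), it suffices to consider $\mathbf z=i\boldsymbol\tau$ with $\boldsymbol\tau\in\mathbb R^d$. For $t>0$, put
$$
\ell(t)=\sum_l\log(1+it\tau_l)=\rho(t)+i\phi(t),\qquad A(t)=e^{\ell(t)},\qquad B(t)=1+\frac{A(t)-1}t .
$$
Then $m_j=1/A(1/j)$, and $|m_j|\le1$ is nondecreasing in $j$. The numbers $q_j=Q_{j,d}(i\boldsymbol\tau)$ satisfy $q_0=1$ and $q_j=1+m_jq_{j-1}$.

Write $\alpha(t)=|A(t)|-1$. For $t\le1$ we have $|B(t)|\ge1+\alpha(t)/t$, so $B$ does not vanish there. Define
$$
\epsilon_j=1-q_j\Big(1-\frac j{j+1}m_{j+1}\Big),\qquad\vartheta_j=\frac{B(1/(j+1))}{B(1/j)} .
$$
Then $\epsilon_0=0$, and $q_j=0$ forces $\epsilon_j=1$. Substituting the recursion for $q_j$ gives
$$
\epsilon_j=\frac j{j+1}\,m_{j+1}\big(1-\vartheta_j+\vartheta_j\epsilon_{j-1}\big).\tag{5.2}
$$
With $t=1/j$ and $u=1/(j+1)$, so that $t-u=tu$, set
$$
b_j=|1-\vartheta_j|,\qquad\Gamma_j=\frac{j+1}{j}|A(u)|-1=t\Big(1+\frac{\alpha(u)}u\Big).
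$$
Then (5.2) implies
$$
(1+\Gamma_j)|\epsilon_j|\le b_j+(1+b_j)|\epsilon_{j-1}|.\tag{5.3}
$$

**Proof that $d_p\ge4$.** Let $d=3$. By (5.3), it suffices to show $2b_j\le\Gamma_j$ for all $j\ge1$, since then $|\epsilon_j|<1$ by induction.

Let $e_k$ be the elementary symmetric functions of $\boldsymbol\tau$, and let $E_k$ be those of $(t|\tau_l|)_l$. Then
$$
|A(t)|^2\ge1+E_2+\tfrac13E_2^2+E_3^2 .
$$
Maclaurin's inequality $E_2^3\ge27E_3^2$ gives $E_2+E_2^2/12\ge(E_2^2+4E_3^2)^{1/2}$. Hence $|A(t)|\ge1+\frac12(E_2^2+4E_3^2)^{1/2}$, and so
$$
2\alpha(t)\ge t^2(e_2^2+4e_3^2t^2)^{1/2}\qquad(t>0).
$$
By the arithmetic–geometric mean inequality and then the Cauchy–Schwarz inequality,
$$
\Gamma_j^2|B(t)|^2\ge16\,\frac tu\,\alpha(t)\alpha(u)\ge4t^2u^2\,\frac tu\,(e_2^2+4e_3^2tu)\ge4t^2u^2\big(e_2^2+e_3^2(t+u)^2\big).
$$
Since $B(t)=1+ie_1-e_2t-ie_3t^2$, the last expression equals $4|B(t)-B(u)|^2$. Thus $2b_j\le\Gamma_j$.

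**Proof that $d_2\ge18$.** Let $d=17$ and suppose that $q_2=0$. Then $\boldsymbol\tau\ne\mathbf 0$, $|m_1|<1$, and
$$
A(1/2)=-(1+m_1).\tag{5.4}
$$
Put $\beta_l=\arctan(\tau_l/2)$, $\phi_2=\phi(1/2)=\sum_l\beta_l$ and $\phi_1=\phi(1)=\sum_l\arctan(2\tan\beta_l)$. The odd function $2\beta-\arctan(2\tan\beta)$ has derivative $6\tan^2\beta/(1+4\tan^2\beta)\le\frac32|\tan\beta|$. Since $|A(1/2)|<2$ by (5.4),
$$
|2\phi_2-\phi_1|\le\tfrac32\rho(1/2)<\tfrac32\log2<\pi/3 .
$$

We claim that $\sum_l|\beta_l|\ge\pi$. If not, then $|\phi_2|<\pi$ and $|\phi_1|<2\pi$. By (5.4), $\cos\phi_2<0$. After a change of sign of $\boldsymbol\tau$, we may thus assume $\pi/2<\phi_2<\pi$. Imaginary parts in (5.4) give $\sin\phi_1>0$, while $\phi_1>2\phi_2-\pi/3>2\pi/3$. Hence $2\pi/3<\phi_1<\pi$, and
$$
|1+m_1|^2=1+|m_1|\,(|m_1|+2\cos\phi_1)<1 .
$$
This contradicts $|A(1/2)|\ge1$ and proves the claim.

The functions $\log(1+\tan^2\beta)$ and $\log(1+4\tan^2\beta)$ are increasing and convex on $[0,\pi/2)$. For the second, the derivative is $8y(1+y^2)/(1+4y^2)$ with $y=\tan\beta$, which increases because $1-y^2+4y^4>0$. Since $\tan^2(\pi/17)>0.0349$, Jensen's inequality gives
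$$
|A(1/2)|>1.0349^{17/2}>\tfrac43,\qquad|A(1)|>1.1396^{17/2}>3 .
$$
So $|1+m_1|<4/3<|A(1/2)|$, contradicting (5.4).

**Proof that $d_2\le18$.** Let $d=18$ and take all $z_l$ equal to $z=x+i(2+x)y$, where
$$
0\le x\le0.01,\qquad\tan(\pi/18)\le y\le0.179 .
$$
Then $\arg(1+z/2)=\arctan y$. Write $m_1=(1+z)^{-18}=re^{i\theta}$ with $\theta=2\pi-18\arg(1+z)$. The tangent of $\arg(1+z)$ lies in $[1.99y,2y]$, and $|1+z|^2\ge1+4y^2$. These bounds give $0<\theta<0.22$ and $r<0.35$ on the whole rectangle.

A zero of
$$
\Xi=i\pi-18\log(1+z/2)+\log(1+m_1)
$$
is a zero of $Q_{2,18}$. On the four sides of the rectangle:

- If $y=\tan(\pi/18)$, then $\operatorname{Im}\Xi=\arg(1+m_1)>0$.
- If $y=0.179$, then $18\arctan y>\pi+0.046$ and $\theta<0.125$. Hence $\arg(1+m_1)\le r\theta<0.044$, and $\operatorname{Im}\Xi<0$.
- If $x=0$, then $r>0.337$ and $\theta<0.181$. Hence $|1+m_1|\ge1+r\cos\theta>1.331$, while $|1+z/2|^{18}=(1+y^2)^9<1.329$. So $\operatorname{Re}\Xi>0$.
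- If $x=0.01$, then $|1+z/2|^{18}>1.43>1+r$. So $\operatorname{Re}\Xi<0$.

By the Poincaré–Miranda theorem, $\Xi$ has a zero in the rectangle, and it has $x>0$. ∎

### 5.4 Proof of Theorem 2.2: part 3

For $w\in\mathbb H$, let
$$
\Psi(w)=\int_0^\infty e^{-wu-i\pi u^2}du=\tfrac12e^{-i\pi/4}e^{w^2/(4\pi i)}\operatorname{erfc}\Big(\frac{e^{-i\pi/4}w}{2\sqrt\pi}\Big).
$$
The zeros of $\operatorname{erfc}$ are symmetric under conjugation, and $\chi>0$. Hence
$$
\sup\{\operatorname{Re}w:\Psi(w)=0\}=\sqrt{2\pi}\,\chi=2\pi^2/\kappa .\tag{5.5}
$$
Integration by parts gives $|w\Psi(w)-1|\le2\pi/(\operatorname{Re}w)^2$, so $\chi\le1$.

**Upper bound.** Let $\lambda>\kappa$ and $d=\lceil\lambda\sqrt p\rceil$. Take all $z_l$ equal to $z=(2\pi ip+b\sqrt p)/d$, with $b$ in a compact subset of $\mathbb H$. For fixed $T$ and $0\le k\le T\sqrt p$,
$$
d\log\Big(1+\frac z{p-k}\Big)=2\pi i+\frac{b+2\pi^2/\lambda}{\sqrt p}+\frac{2\pi ik}p+O(1/p).
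$$
Moreover, $|m_j|\le|m_p|\le e^{-c/\sqrt p}$ for all $j\le p$. Dominated convergence of Riemann sums gives
$$
Q/\sqrt p\to\Psi(b+2\pi^2/\lambda),
$$
locally uniformly in $b$. By (5.5), the limit vanishes at some $b\in\mathbb H$. Hurwitz's theorem then gives $d_p\le\lceil\lambda\sqrt p\rceil$ for large $p$.

**Lower bound.** Let $\lambda<\kappa$. Suppose that, along a sequence $p\to\infty$, there are $d\le\lambda\sqrt p$ and $\boldsymbol\tau\in\mathbb R^d$ with $q_p=0$. By Lemma 5.1(b), it suffices to reach a contradiction. We pass to subsequences freely. Put
$$
S=\sum_l\tau_l,\qquad V=\tfrac12\sum_l\tau_l^2,\qquad\Theta(t)=|S|t+Vt^2 .
$$
Then $S^2\le2dV$ and, with absolute constants,
$$
\ell(t)=iSt+Vt^2+O\big((Vt^2)^{3/2}\big),\qquad t\ell'(t)=iSt+2Vt^2+O\big((Vt^2)^{3/2}\big).\tag{5.6}
$$

*Case 1: $\Theta(1/p)\ge c$.* Write $\rho=\rho(1/p)$. Since $1=|q_p-1|\le\sum_{k=1}^pe^{-k\rho}$, we have $e^\rho<2$. Hence $|\tau_l|<\sqrt3\,p$ for all $l$, and $\rho\asymp V/p^2$. The case assumption and $S^2\le2dV$ then give $\rho\ge c/\sqrt p$. As $|\ell'|\le\sqrt{2dV}$, we obtain, for $p/2<k\le p$,
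$$
|m_k-m_{k-1}|\le C\sqrt{d\rho}/p\le C\rho/\sqrt p .
$$

We first show that $D=\sqrt p\,|1-m_p|$ is bounded. Let $n=\lfloor c_1D/\rho\rfloor$. If $c_1$ is small enough, then $n\le p/4$ and $|1-m_k|\ge|1-m_p|/2$ for $p-n\le k\le p$. On this range put $\bar q_k=1/(1-m_k)$, so that
$$
q_k-\bar q_k=m_k(q_{k-1}-\bar q_{k-1})+m_k(\bar q_{k-1}-\bar q_k).
$$
Iterate this identity $n$ times, using $|m_k|\le e^{-\rho}$ and $|q_{p-n}|\le C/\rho\le C\sqrt p$. The result is
$$
1=|1-m_p|\,|q_p-\bar q_p|\le C/D+C(1+D)e^{-c_1D}.
$$
So $D$ is bounded.

It follows that $\rho\le C/\sqrt p$ and that $S/p$ is bounded. Along a subsequence,
$$
\ell(1/p)=2\pi i\nu+\frac{w+o(1)}{\sqrt p},\qquad \frac Sp\to2\pi\nu,
$$
for some integer $\nu$ and some $w\in\mathbb C$. The case assumption gives $\nu\neq0$, and we may take $\nu\ge1$ by changing the sign of $\boldsymbol\tau$. From (5.6) and $S^2\le2dV$,
$$
\operatorname{Re}w=\lim\sqrt p\,V/p^2\ge2\pi^2\nu^2/\lambda .
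$$
For $0\le k\le T\sqrt p$, (5.6) also gives $\ell(1/(p-k))=\ell(1/p)+(2\pi i\nu+o(1))k/p$. Dominated convergence now yields
$$
\frac{q_p}{\sqrt p}\to\int_0^\infty e^{-wu-i\pi\nu u^2}du=\nu^{-1/2}\,\Psi(w/\sqrt\nu).
$$
Since $\operatorname{Re}w/\sqrt\nu>2\pi^2/\kappa$, this limit is nonzero by (5.5). This is a contradiction.

*Case 2: $\Theta(1/p)\to0$.* Fix a small absolute constant $\eta>0$, and let $J\ge1$ be the least integer with $\Theta(1/J)\le\eta$. Then $J/p\to0$. For $t\le1/J$, use (5.6) and the identity $t^2B'=e^\ell(t\ell'-1+e^{-\ell})$ to get
$$
|B(t)|=(1+O(\sqrt\eta))\,|1+Vt+iS|,\qquad|B'(t)|\le(1+C\sqrt\eta)V+CS^2 .\tag{5.7}
$$
For $j\ge J$, with $t=1/j$ and $u=1/(j+1)$, it follows that
$$
b_j\le(1+C\sqrt\eta)\frac{tuV}{1+Vu}+C\eta t,\qquad\Gamma_j\ge(1-C\sqrt\eta)\,t\,(1+Vu).
$$
Since $x/(1+x)^2\le1/4$, we can choose $\eta$ so that $b_j\le\Gamma_j/3$ for all $j\ge J$.

Consider the solution of (5.2) that starts from $0$ at index $J-1$. By the inequality (5.3), it stays in the disc of radius $1/2$. The recursion is affine, so $\epsilon_p$ differs from that solution by
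$$
\mathcal E=\epsilon_{J-1}\,\frac J{p+1}\,\frac{B(1/(p+1))}{B(1/J)}\prod_{j=J+1}^{p+1}m_j .
$$
It suffices to prove $\mathcal E\to0$, since this contradicts $\epsilon_p=1$.

Put $v=V/J$. The ratio of the values of $B$ is bounded, by (5.7). The factors with $J<j\le2J$ have a product of modulus at most $e^{-cv}$. Thus
$$
|\mathcal E|\le C\,\frac{J^2}p\,e^{-cv}\,\frac{1+|q_{J-1}|}J,\qquad|q_{J-1}|\le J .\tag{5.8}
$$
If $J$ is bounded, we are done. If $J\to\infty$, then $\Theta(1/J)\to\eta$. Together with $S^2\le2dV$, this gives $J\le Cvd$, so $J^2/p\le Cv^2$. We are therefore done if $v\to\infty$.

It remains to treat $J\to\infty$ with $v$ bounded. By (5.8), it is enough to show $q_{J-1}=o(J)$. In this situation $V/J^2\to0$, and we may assume $S/J\to\eta$. By (5.6),
$$
m_k=\mu(k/J)+o(1),\qquad\mu(x)=e^{-i\eta/x},
$$
uniformly for $k/J$ in compact subsets of $(0,1]$. Write $q_{J-1}=\sum_{k=0}^{J-1}\Pi_k$ with $\Pi_k=m_{k+1}\cdots m_{J-1}$. Then $|\Pi_k|\le1$ and $\Pi_k-\Pi_{k-1}=(1-m_k)\Pi_k$.

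Take a smooth function $\xi$ with values in $[0,1]$ and compact support in $(0,1)\setminus\{\mu=1\}$. Summation by parts gives
$$
\sum_k\xi(k/J)\,\Pi_k=\sum_k\frac{\xi(k/J)}{1-\mu(k/J)}(\Pi_k-\Pi_{k-1})+o(J)=o(J).
$$
Hence $\limsup|q_{J-1}|/J\le1-\int\xi$. The right side can be made arbitrarily small, which completes the proof. ∎

### 5.5 Proof of Theorem 2.5

Since $G^2\ge G^{(1)}\ge c_0F^2$, the ratio $r=F/G$ is positive and bounded on $(0,1]^d$. Neither law charges the faces, so $G\,dG=F\,dF$ gives $dG=r\,dF$.

Fix $\mathbf x\in(0,1]^d$, and let $\mathbf Y,\mathbf Z$ be independent with law $F$ conditioned on $[\mathbf 0,\mathbf x]$. Then
$$
\mathbb E\,r(\mathbf Y)=G(\mathbf x)/F(\mathbf x)=1/r(\mathbf x).\tag{5.9}
$$
With $a=\inf r$ and $b=\sup r$, this gives $a\le1/r\le b$, and hence $ab=1$.

Apply (5.9) at the point $\mathbf Y$, and use $b-1/r\le b^2(r-a)$. This yields
$$
\mathbb E\big[(b-r(\mathbf Z))\mathbb 1_{\{\mathbf Z\le\mathbf Y\}}\big]=\mathbb E\Big[\frac{F(\mathbf Y)}{F(\mathbf x)}\Big(b-\frac1{r(\mathbf Y)}\Big)\Big]\le b^2\Big(\frac1{r(\mathbf x)}-a\Big).
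$$
Also $\mathbb E[(r(\mathbf Z)-a)\mathbb 1_{\{\mathbf Z\le\mathbf Y\}}]\le1/r(\mathbf x)-a$. Add the two bounds and use $\mathbb P(\mathbf Z\le\mathbf Y)=F^{(1)}(\mathbf x)/F(\mathbf x)^2\ge c_0$:
$$
c_0(b-a)\le(1+b^2)\big(1/r(\mathbf x)-a\big).
$$
Letting $r(\mathbf x)\to b$ gives $a=b=1$. ∎

### 5.6 Proof of Corollary 3.1

We use [2, Theorem 8.19 and Corollary 8.21]. For a continuous law $G$, let $h_j(\mathbf x,\mathbf u)$ be the probability of the chain defining $G^{(p)}(\mathbf u)$ when its $j$-th point is fixed at $\mathbf x$. Put
$$
\psi_G=\sum_{j=1}^{p+1}h_j-(p+1)G^{(p)}.
$$
Those results state that, if $\{\psi_G(\cdot,\mathbf u)\}_{\mathbf u\in I}$ is a Donsker class, then $\sqrt n(\mathbb F_n^{(p)}-G^{(p)})$ converges weakly in $\ell^\infty(I)$ to the centred Gaussian process $\mathbb Z_G$ with covariance $\int\psi_G(\cdot,\mathbf u)\psi_G(\cdot,\mathbf v)\,dG$.

Let $G\in\mathcal P$. Then $h_1=\mathbb 1_{\{\mathbf x\le\mathbf u\}}G^{(p-1)}(\mathbf x)$ ranges over a bounded VC-subgraph class. The other terms are Lipschitz in $\mathbf u$, uniformly in $\mathbf x$. So the class is Donsker [17], and the null limit $W$ exists.

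For part 1, Theorems 2.1 and 2.5 show that the continuous function $G^{(p)}-F^{(p)}$ is not identically zero. The law of large numbers for bounded $V$-statistics then gives $W_n\to\infty$ in probability. For $\mathbf T_n^{(p)}$ we also use that $F$ has full support.

For part 2, take $G=F_t$. Since $F_t^{(p)}=F^{(p)}$, the statistic converges in law to a continuous functional of $\mathbb Z_{F_t}$, and of an independent copy of $\mathbb Z_F$ in the two-sample case. The functional does not depend on $t$.

Realize all the $\mathbb Z_{F_t}(\mathbf u)$ as integrals of $\psi_{F_t}(\cdot,\mathbf u)\sqrt{f_t}$ against one white noise. As $t\to0$, the variance of $\mathbb Z_{F_t}-\mathbb Z_F$ tends to zero uniformly. Its increments have variance at most $C|\mathbf u-\mathbf v|$, uniformly in $t$. Dudley's entropy bound gives $\mathbb E\|\mathbb Z_{F_t}-\mathbb Z_F\|_\infty\to0$. The portmanteau theorem, applied first in $n$ and then in $t$, proves the claim for small $t\ne0$. ∎

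### 5.7 Proof of Theorem 3.2

An absolutely continuous $F$ satisfies $F(\mathbf X)>0$ almost surely, by Lebesgue's density theorem. Whenever this condition holds, induction gives $F^{(p-1)}(\mathbf X)>0$ almost surely.

Suppose first that $G=F$. The strong law for $V$-statistics, together with monotonicity and the continuity of $F^{(p)}$, gives $\|\mathbb F_k^{(p)}-F^{(p)}\|_\infty\to0$ almost surely. Hence $\max_{k\le n}(k/n)\|\mathbb F_k^{(p)}-F^{(p)}\|_\infty\to0$. The backward maximum has the same law, so $\sigma_n^{(p)}/\sqrt n\to0$ in probability.

Now let $G\neq F$, and put $H_t=F+t(G-F)$. For $0<s<s^*$ and $k=\lfloor ns\rfloor$, the two subsample functions converge pointwise in probability to $F^{(p)}$ and to $H_t^{(p)}$, where $t=(1-s^*)/(1-s)$. It therefore suffices to exclude that $H_t^{(p)}=F^{(p)}$ for all $t\in(1-s^*,1)$.

Suppose this were so, and let $f,g$ be the densities of $F,G$ with respect to $dF+dG$. Considering rational $t$, we find that for almost every $\mathbf x$,
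$$
\big(f+t(g-f)\big)(\mathbf x)\;H_t^{(p-1)}(\mathbf x)=f(\mathbf x)F^{(p-1)}(\mathbf x)
$$
as polynomials in $t$. For $F$-almost every $\mathbf x$, the right side is a nonzero constant, so both factors on the left are constant. Thus $g=f$ almost everywhere under $F$. Both laws have mass one, so $G=F$, a contradiction. ∎

## 6 Appendix: Functionals of the first kind

The functionals $\widetilde F^{(p)}(\mathbf u)=\int_{[\mathbf 0,\mathbf u]}F^p\,dF$ are considered in [2, Section 8]. For them the answer is explicit at every order.

**Theorem 6.1.** *If $d\le2$, or if $d\ge3$ and $p\le\cos(\pi/d)^{-d}$, the conclusion of Theorem 2.1(1) holds for $\widetilde F^{(p)}$. Otherwise the conclusion of Theorem 2.1(2) holds for $\widetilde F^{(p)}$. The first dimension in which identifiability in $\mathcal P$ fails is as follows.*

| $p$ | $1$ | $2$ | $3,4$ | $5,\dots,8$ | $\ge9$ |
|---|---|---|---|---|---|
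| dimension | $\infty$ | $8$ | $5$ | $4$ | $3$ |

*Proof.* Take the $\mathbf U_k$ independent and uniform on $I$. The density of $\widetilde F^{(p)}$ is then $(x_1\cdots x_d)^p\mathcal N(f)$. The proofs of Lemma 5.1(a), Lemma 5.2 and Theorem 2.1 apply unchanged, with $F^p$ in place of $F^{(p-1)}$ and with
$$
Q(\mathbf z)=1+p\prod_l(1+z_l)^{-1}.
$$
What remains is the secant criterion for cyclic feedback systems [16]. Suppose that $\prod_l(1+z_l)=-p$ with $\mathbf z\in\mathbb H^d$, and put $\theta_l=\arg(1+z_l)$. Then $|\theta_l|<\pi/2$ and $\sum_l|\theta_l|\ge\pi$, so $d\ge3$. By Jensen's inequality,
$$
p>\prod_l(\cos\theta_l)^{-1}\ge\cos(\pi/d)^{-d}.
$$
Conversely, if $d\ge3$ and $p>\cos(\pi/d)^{-d}$, then $z_l=p^{1/d}e^{i\pi/d}-1$ defines a zero in $\mathbb H^d$. For $d=3,\dots,8$, the values of $\cos(\pi/d)^{-d}$ are $8$, $4$, $2.88\ldots$, $2.37\ldots$, $2.07\ldots$ and $1.88\ldots$, which gives the table. ∎
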